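# Exact Threshold and Sharp Rates for Nonlinear Independent Component Analysis with Weak Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimal nonlinear distortion principle rests on the belief that nonlinear independent component analysis (ICA) separates the sources when the nonlinearity is weak. Existing guarantees leave an error proportional to the distortion. We determine how much indeterminacy remains when the mixing and separation systems are analytic and bend only on a length scale $1/\varepsilon$. The answer depends on the continuation of the source score functions to the complex plane. Separation is *exact* for all small $\varepsilon$ if and only if at most one score is meromorphic in the plane, and we locate the threshold. Otherwise, for sources with finite moments, the error decays faster than every power of $\varepsilon$ unless two scores are rational. Its size is governed by the Nevanlinna characteristics of the scores; for logistic sources it is $e^{-\Theta(1/\varepsilon)}$. If two scores are rational, the error has exact order $\varepsilon^{\kappa-1}$ for an explicit integer $\kappa$, which equals one precisely when two sources are Gaussian. No auxiliary variable or parametric form of the mixing is used. As applications, we obtain a finite-sample guarantee and exact identifiability of weakly nonlinear causal models.

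**Keywords:** nonlinear ICA, minimal nonlinear distortion, identifiability, score function, meromorphic continuation

## 1. Introduction

Independent component analysis seeks a transformation of the observations whose outputs are mutually independent. For linear mixtures, such a transformation recovers the sources as long as at most one of them is Gaussian (Comon, 1994). Linear ICA therefore achieves blind source separation (BSS).

For nonlinear mixtures this implication fails, since many transformations mix independent variables and leave them independent (Hyvärinen and Pajunen, 1999). Identifiability has been sought through auxiliary variables (Khemakhem et al., 2020) or through a special form of the mixing. Examples of the latter are post-nonlinear mappings (Taleb and Jutten, 1999), mappings with orthogonal Jacobian columns (Gresele et al., 2021), and piecewise affine mappings (Wu, 2026).

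Often one knows only that the nonlinearity is mild. Almeida (2003) observed that networks with small initial weights tend to separate such mixtures. Zhang and Chan (2008) formulated the minimal nonlinear distortion (MND) principle, which favors the solution closest to a linear mapping, together with a local version that penalizes curvature. Their theorems assume that each output already depends on one source. For the main question, whether weak nonlinearity removes the solutions that still mix the sources, they gave a heuristic argument and experiments.

Here we answer this question, taking "weak" to mean that the mappings bend slowly compared with the amplitude of the signals. One might expect an error of the same size as the distortion. This turns out to be exceptional. For hyperbolic sources, whose densities are positive and analytic on the whole line, every spurious solution disappears at a *positive* level of nonlinearity. For logistic sources spurious solutions persist, but they are exponentially close to separating ones.

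We first formulate the problem (Section 2) and construct spurious solutions (Section 3). Section 4 gives the three main theorems, and Section 5 applies them to finite samples and to causality discovery.

## 2. Nonlinear ICA with Weak Distortion

This section describes the model and the measure of indeterminacy, and then reviews the closest results.

### 2.1 The Model

The observations are $\mathbf x=\mathcal F(\mathbf s)$ and the outputs are $\mathbf y=\mathcal G(\mathbf x)$, all in $\mathbb R^n$ with $n\ge2$. The following assumption is in force throughout.

**A1:** The sources $s_i$ are independent. The density $p_i$ of $s_i$ is positive and continuous on an open interval $J_i\ni0$, possibly unbounded, and is zero elsewhere.

Let $J=\prod_iJ_i$ and $\ell_i=\log p_i$. The *score* of $s_i$ is $\psi_i=\ell_i'$.

The quality of separation depends on the overall system $T=\mathcal G\circ\mathcal F$, which we take to be a diffeomorphism of $J$ onto an open set. We call $T$ a *solution* if $T(\mathbf s)$ has independent components. Their distributions are not prescribed. A source is *separated* if some output is a function of that source alone. A solution is *trivial* if it separates every source. Thus BSS is achieved exactly when the solution is trivial.

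We use the maximum norm $|\cdot|$ and its operator norm $\|\cdot\|$. The open complex disc of radius $r$ about zero is $D_r$.

### 2.2 Weak Distortion

Fix $M\ge2$. We consider two classes of mappings, and in both we require $\|DT(0)^{-1}\|\le M$.

- $\mathcal C^k(\varepsilon)$, for $k\ge1$: on $J\cap D^n_{1/\varepsilon}$, the mapping $T$ is $C^{k+1}$ and $|\partial^\alpha T|\le M\varepsilon^{|\alpha|-1}$ for every derivative of order $1\le|\alpha|\le k+1$.
- $\mathcal C^\omega(\varepsilon)$: $T$ is real analytic on $J$, its Maclaurin series converges on $D^n_{1/\varepsilon}$, and $\|DT\|\le M$ there.

The class $\mathcal C^1(\varepsilon)$ bounds the curvature, as local MND does. The other classes also bound higher derivatives. By Cauchy's estimates, $\mathcal C^\omega(\varepsilon)\subset\mathcal C^k(2\varepsilon)$ after enlarging $M$.

These bounds arise naturally. A fixed system $\mathcal F_0$ driven by signals of amplitude $\varepsilon$ acts, in normalized units, as $\mathcal F_0(\varepsilon\mathbf s)/\varepsilon$. They also describe networks with small weights. Consider the network $\mathbf W^{(d)}\mathbf x+\mathbf W^{(2)}\tanh(\mathbf W^{(1)}\mathbf x+\mathbf b)$, of any width, with $\|\mathbf W^{(1)}\|\le\varepsilon$. It is holomorphic within distance $1/\varepsilon$ of every real point, and its Jacobian is bounded there by $\|\mathbf W^{(d)}\|+4\varepsilon\|\mathbf W^{(2)}\|$.

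Exact separation will need only a qualitative property. We call $T$ *$R$-regular* if it is real analytic on $J$, its Maclaurin series converges on $D_R^n$, and $\det DT$ has no zero in $D_R^n$. For $T\in\mathcal C^\omega(\varepsilon)$, the Schwarz lemma gives

$$\|DT(\mathbf z)-DT(0)\|\le2M\varepsilon|\mathbf z|, \tag{1}$$

so $T$ is $R$-regular with $R=1/(2M^2\varepsilon)$.

Conditions on $T$ follow from conditions on the two systems. Suppose that $\mathcal F\in\mathcal C^\omega(\varepsilon)$, and that $\mathcal G$ is analytic and obeys the same bounds about $\mathcal F(0)$. Then $T\in\mathcal C^\omega(M\varepsilon)$ with constant $M^2$, and $T$ is $R$-regular with

$$R=1/(2M^3\varepsilon). \tag{2}$$

By the inverse function theorem, $\mathcal F^{-1}$ is such a $\mathcal G$ once $\varepsilon$ and $M$ are enlarged by factors depending only on $M$.

### 2.3 Measuring the Non-Trivial Indeterminacy

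Fix a compact box $K\subset J$ with zero in its interior. It may carry probability as close to one as desired. The *cross-talk* of $T$ is

$$\Delta(T)=\min_\pi\ \max_i\ \max_{j\ne\pi(i)}\ \sup_K|\partial_jT_i|,$$

where $\pi$ runs over permutations. An analytic $T$ is trivial if and only if $\Delta(T)=0$.

The *ambiguity* $A_\omega(\varepsilon)$ is the supremum of $\Delta(T)$ over all solutions in $\mathcal C^\omega(\varepsilon)$. We define $A_k(\varepsilon)$ in the same way from $\mathcal C^k(\varepsilon)$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the sources and on $M,K,k$, but not on $\varepsilon$ or $T$.

### 2.4 Relation to Previous Works

Buchholz and Schölkopf (2024) proved approximate identifiability for perturbed linear and nearly isometric mixtures, with an error of first order in the perturbation. Nelson et al. (2026) gave related bounds. These results need less regularity than ours. In exchange, we obtain errors of higher order, or no error, together with lower bounds.

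Manring and Huang (2026) proved exact identifiability for real analytic mixing when the source densities have kinks, as the Laplace density does. Their argument matches the kinks on the two sides of the change of variables formula. Our main concern is sources with analytic densities. For these, Gaussianization followed by a rotation is an analytic non-trivial solution, so analyticity of the mixing cannot suffice. The insufficiency of smoothness alone was stressed by Jutten et al. (2004).

Several of our tools are established. Independence makes the mixed derivatives of a log-density vanish, a fact used by Lin (1998) and Zhang and Hyvärinen (2009), among others. Measure-preserving mappings and flows were used to build spurious solutions by Hyvärinen and Pajunen (1999) and Buchholz et al. (2022). Eq. 3 below is Pearson's equation, whose polynomial solutions define the semiclassical weights (Maroni, 1987).

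## 3. Construction of Non-Trivial Solutions

Suppose that $\ell_i$ is real analytic on $J_i$. A *pair of radius $r$* for $s_i$ consists of real analytic functions $\sigma\not\equiv0$ and $\tau$ on $J_i$ with

$$(\sigma p_i)'=\tau p_i,\qquad\text{that is,}\qquad\tau=\sigma'+\psi_i\sigma. \tag{3}$$

We require that both extend holomorphically to a neighborhood of $\overline D_r$, and that $\sigma$ vanish at each endpoint of $J_i$ in $[-r,r]$. Eq. 3 is preserved by the substitution $(\sigma,\tau)\mapsto(g\sigma,\,g\tau+g'\sigma)$, which we call multiplying the pair by $g$.

Pairs for two sources, say $s_1$ and $s_2$, define the vector field

$$\mathbf v(\mathbf s)=\big(\sigma_1(s_1)\tau_2(s_2),\ -\tau_1(s_1)\sigma_2(s_2),\ 0,\dots,0\big). \tag{4}$$

Let $\Phi^t$ denote its flow.

**Lemma 1** *Let the pairs have radius $r>R>0$, let $V$ be the maximum of $|\mathbf v|$ on $\overline D_r^{\,n}$, and let $0<t\le(r-R)/(10V)$. Then $\Phi^t$ is the uniform limit on $D_R^n$ of solutions $T\in\mathcal C^\omega(1/R)$ with $\|DT-\mathrm{Id}\|\le1/3$ on $D_R^n$. In particular, if $K\subset D_R^n$, then $A_\omega(1/R)\ge\sup_K|\partial_2\Phi^t_1|$.*

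The proof is in Appendix A. To see that the flow can be made to mix, multiply the second pair by $z^2$. Then $\mathbf v(0)=0$, and every entry of $D\mathbf v(0)$ other than $\partial_2v_1(0)$ is zero. Hence $D\Phi^t(0)=\mathrm{Id}+tD\mathbf v(0)$, and in terms of the original pairs

$$\partial_2\Phi_1^t(0)=2t\,\sigma_1(0)\sigma_2(0). \tag{5}$$

A pair of radius $r$ makes $\psi_i=(\tau-\sigma')/\sigma$ meromorphic in $D_r$. We show next that this restriction applies to all solutions, whether or not they come from a flow.

## 4. Investigation of the Remaining Indeterminacy

We treat three kinds of scores in turn, beginning with those that leave no indeterminacy.

### 4.1 For Scores That Are Not Meromorphic

If $\ell_i$ is real analytic on $J_i$, let $\rho_i\in(0,\infty]$ be the radius of the largest disc about zero to which $\psi_i$ continues as a meromorphic function. Otherwise let $\rho_i=0$. Let $\rho$ be the *second largest* of $\rho_1,\dots,\rho_n$, counted with multiplicity.

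**Theorem 1** *Assume A1.*

1. *Every $R$-regular solution separates each source with $\rho_i<R$. If $R>\rho$, every $R$-regular solution is trivial.*
2. *If $0<R<\rho$, there is a non-trivial $R$-regular solution in $\mathcal C^\omega(1/R)$.*

*Consequently $A_\omega(\varepsilon)=0$ for $\varepsilon<1/(2M^2\rho)$, and $A_\omega(\varepsilon)>0$ for $\varepsilon>1/\rho$.*

The proof is in Appendix B. Thus sufficiently weak nonlinearity gives exact BSS if and only if at most one source has $\rho_i=\infty$. Sources with meromorphic scores play the role that Gaussian sources play in linear ICA.

For example, the hyperbolic density is proportional to $\exp(-\alpha\sqrt{\delta^2+s^2}+\beta s)$. Its score has branch points at $\pm\mathrm i\delta$, so $\rho_i=\delta$. For such sources there are spurious $R$-regular solutions for every $R<\delta$, and none for any $R>\delta$.

### 4.2 For Meromorphic Scores

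If $\rho_i=\infty$, write $\psi_i=f_1/f_0$, where $f_0,f_1$ are entire, real on $\mathbb R$, without common zeros, and $f_0(0)=1$. The Nevanlinna characteristic of $\psi_i$ (Hayman, 1964) is

$$N_i(r)=\frac1{2\pi}\int_0^{2\pi}\log\max\{|f_0|,|f_1|\}(re^{\mathrm i\theta})\,d\theta. \tag{6}$$

It is $O(\log r)$ exactly when $\psi_i$ is rational. Set $N_i=\infty$ if $\rho_i<\infty$. Let $N_{(1)}(r)\le N_{(2)}(r)$ be the two smallest of the numbers $N_i(r)$.

**Theorem 2** *Assume A1 and $\rho=\infty$. As $\varepsilon\to0$,*

$$\log\frac1{A_\omega(\varepsilon)}\le N_{(1)}(3/\varepsilon)+N_{(2)}(3/\varepsilon)+5\log(1/\varepsilon)+C.$$

*If moreover $N_{(1)}(r)/\log^2r\to\infty$, then*

$$\log\frac1{A_\omega(\varepsilon)}\ge(1-o(1))\,N_{(1)}\Big(\frac1{120M^2\varepsilon}\Big).$$

The proof is in Appendix C. In particular, if the two smallest characteristics are both of order $r^a$ with $a>0$, then $A_\omega(\varepsilon)=\exp(-\Theta(\varepsilon^{-a}))$.

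### 4.3 For Rational Scores and Finite Smoothness

The last theorem also covers mappings that are not analytic and outputs that are only nearly independent. It needs one more assumption.

**A2:** Every source has finite moments of all orders.

A *polynomial pair* for $s_i$ consists of polynomials $\sigma\ne0$ and $\tau$ satisfying Eq. 3, with $\sigma$ vanishing at the finite endpoints of $J_i$. One exists if and only if $\psi_i$ is rational. Define

$$\kappa=\min\ \max\{\deg\sigma_i+\deg\tau_j,\ \deg\tau_i+\deg\sigma_j\}, \tag{7}$$

where the minimum is over $i\ne j$ and over polynomial pairs for $s_i$ and $s_j$. If at most one score is rational, then $\kappa=\infty$. Under A2 we have $\kappa\ge1$, with equality exactly when two sources are Gaussian (Appendix D).

We measure dependence by

$$\operatorname{dep}(\mathbf y)=\sup\Big|E\prod_if_i(y_i)-\prod_iEf_i(y_i)\Big|,$$

where the supremum is over 1-Lipschitz functions with $|f_i|\le1$. By Pinsker's inequality, $\operatorname{dep}(\mathbf y)\le\sqrt{2I(\mathbf y)}$, where $I$ is the mutual information.

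**Theorem 3** *Assume A1 and A2, and let $\varepsilon$ be sufficiently small.*

1. *For each integer $1\le k<\kappa$ and every $T\in\mathcal C^k(\varepsilon)$,*
$$\Delta(T)\le C\big(\varepsilon^k+\operatorname{dep}(T(\mathbf s))\big).$$
2. *If $\kappa<\infty$, then $A_\omega(\varepsilon)\asymp\varepsilon^{\kappa-1}$.*
3. *If two of the densities are $C^\infty$ near zero, then $A_k(\varepsilon)\asymp\varepsilon^{\min\{k,\kappa-1\}}$ for every $k\ge1$.*

The proof is in Appendix D. Part 3 shows what local MND can and cannot provide. For smooth densities, a bound on the curvature alone leaves cross-talk of order at least $\varepsilon$. Each further derivative that is controlled gains a factor $\varepsilon$, until the order $\varepsilon^{\kappa-1}$ is reached.

### 4.4 Remark

Under A1 and A2, the theorems give a complete division into three cases.

- If at most one score is meromorphic in the plane, $A_\omega(\varepsilon)$ vanishes for small $\varepsilon$.
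- If at least two are meromorphic and at most one is rational, $A_\omega(\varepsilon)$ is positive but is $O(\varepsilon^k)$ for every $k$.
- If at least two are rational, $A_\omega(\varepsilon)\asymp\varepsilon^{\kappa-1}$.

Table 1 lists examples.

| Source distribution | Property of the score | $A_\omega(\varepsilon)$ |
|---|---|---|
| Gaussian | $\kappa=1$ | $\asymp1$ |
| Exponential, gamma | $\kappa=2$ | $\asymp\varepsilon$ |
| Uniform, beta | $\kappa=3$ | $\asymp\varepsilon^2$ |
| Density $\propto e^{-s^{2q}}$, $q=1,2,\dots$ | $\kappa=2q-1$ | $\asymp\varepsilon^{2q-2}$ |
| Logistic, Gumbel | $N_i(r)\asymp r$ | $e^{-\Theta(1/\varepsilon)}$ |
| Mixture of two distinct centered Gaussians | $N_i(r)\asymp r^2$ | $e^{-\Theta(1/\varepsilon^2)}$ |
| Hyperbolic, log-normal | branch point | $0$ for small $\varepsilon$ |

Table 1: Ambiguity for identically distributed sources, shifted so that $0\in J_i$.

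## 5. Applications

### 5.1 Separation from a Finite Sample

Theorem 3 suggests a higher-order form of local MND. Let $\mathcal P$ be the set of polynomial mappings $\mathcal G$ of degree at most $k$ such that $\mathcal G(0)=0$, $\|D\mathcal G(0)^{\pm1}\|\le M'$, and the coefficients of each degree $j\ge2$ are bounded by $M'\varepsilon^{j-1}$. Given $m$ independent observations, let $\hat{\mathcal G}$ minimize the empirical value of $\operatorname{dep}(\mathcal G(\mathbf x))$ over $\mathcal P$.

**Corollary 1** *Suppose that the sources are bounded, $1\le k<\kappa$, $\mathcal F\in\mathcal C^k(\varepsilon)$ and $\mathcal F(0)=0$. Fix $M'$ large enough in terms of $M,n,k$. Then for small $\varepsilon$,*
$$E\,\Delta(\hat{\mathcal G}\circ\mathcal F)\le C(\varepsilon^k+m^{-1/2}).$$

The proof is in Appendix E. The estimator does not use the source distributions, and it attains the parametric rate up to sample sizes of order $\varepsilon^{-2k}$. We make no claim about its computational cost.

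### 5.2 Causality Discovery

Zhang and Chan (2008) used MND to estimate the linear part of a weakly nonlinear causal model for stock returns. Theorem 1 gives conditions under which the whole model is determined.

An *acyclic model* for $\mathbf x$ is a diffeomorphism $\mathcal G$ with three properties. The disturbances $\mathcal G_i(\mathbf x)$ are independent, each $\partial_i\mathcal G_i$ is nowhere zero, and the graph with an edge $j\to i$ whenever $j\ne i$ and $\partial_j\mathcal G_i\not\equiv0$ has no directed cycle. The disturbances need not enter additively.

**Corollary 2** *Let $\mathcal F^{-1}$ and $\mathcal G$ be acyclic models for $\mathbf x=\mathcal F(\mathbf s)$. Suppose that $\mathcal F$ and $\mathcal G$ satisfy the conditions preceding Eq. 2 with $\varepsilon<1/(2M^3\rho)$. Then the two graphs coincide, and corresponding disturbances are monotone functions of each other.*

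The proof is in Appendix E. The conclusion includes purely nonlinear edges of arbitrarily small strength. It applies to hyperbolic disturbances, a standard model for daily returns (Eberlein and Keller, 1995).

## 6. Conclusion

We have characterized when weak nonlinearity turns nonlinear ICA into BSS. A singularity other than a pole in the continued score forces exact separation. Among meromorphic scores, the remaining ambiguity is governed by growth, and only rational scores produce an error that is a power of the distortion.

Our hypotheses are stronger than a small mean square distortion, and we do not claim that the minimizer of the original MND objective satisfies them. The boundary case $R=\rho$ is not classified. The two bounds of Theorem 2 need not match when the two smallest characteristics differ in order, and the constants in Theorem 3 are not explicit.

## Appendix A. Proof of Lemma 1

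*Proof.* For $i=1,2$ and $\eta>0$, multiply the $i$th pair by

$$g_i(z)=\cos(\eta z)\prod_e\cos\frac{\eta}{z-e},$$

where $e$ runs over the finite endpoints of $J_i$ outside $[-r,r]$. Denote the new pairs by $(\tilde\sigma_i,\tilde\tau_i)$ and the new field by $\tilde{\mathbf v}$. As $\eta\to0$, $\tilde{\mathbf v}\to\mathbf v$ uniformly on $\overline D_r^{\,n}$.

Each end of $J_i$ is either a limit of zeros of $\tilde\sigma_i$, or is itself a zero near which the pair is analytic. Hence every point of $J_1\times J_2$ is interior to a compact rectangle in its closure, such that $\tilde{\mathbf v}$ is analytic near the rectangle and tangent to its sides. By uniqueness, trajectories cannot reach these sides. The flow of $\tilde{\mathbf v}$ therefore exists for all times and consists of analytic diffeomorphisms of $J$. By Eq. 3,

$$\partial_1(p_1p_2\tilde v_1)+\partial_2(p_1p_2\tilde v_2)=p_1p_2(\tilde\tau_1\tilde\tau_2-\tilde\tau_1\tilde\tau_2)=0.$$

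So the time-$t$ mapping $T$ preserves the distribution of $\mathbf s$, and it is a solution.

Put $d=(r-R)/2$. For small $\eta$ we have $|\tilde{\mathbf v}|\le5V/4$ on $D_r^n$. Complex trajectories from $D_R^n$ then stay in $D^n_{R+d}$ up to time $t$, and there $\|D\tilde{\mathbf v}\|\le5V/(4d)$ by Cauchy's estimate. Thus $T$ is holomorphic on $D_R^n$. Gronwall's inequality gives $\|DT-\mathrm{Id}\|\le e^{1/4}-1<1/3$, and also $T\to\Phi^t$ as $\eta\to0$.

Finally, if $K\subset D_R^n$, the bound on $DT-\mathrm{Id}$ shows that the identity permutation attains the minimum defining $\Delta(T)$. (Q.E.D.)

## Appendix B. Proof of Theorem 1

*Proof.* Let $T$ be an $R$-regular solution and let $W=(DT)^{-1}$. The entries of $W$ are analytic on $J$ and holomorphic on $D_R^n$. The commuting vector fields

$$X_a=\sum_jW_{ja}\partial_j$$

represent $\partial/\partial y_a$. We have $ds_i=\sum_aW_{ia}\,dT_a$, and the $dT_a$ are linearly independent at each point. Hence $s_i$ is separated exactly when only one entry in row $i$ of $W$ is not identically zero. Let $U$ be the set of indices of the sources that are not separated.

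The log-density of $\mathbf y$ at $T(\mathbf s)$ is $\sum_j\ell_j(s_j)-\log|\det DT|$. By independence, it is locally a sum of functions of single outputs. So it is annihilated by $X_aX_b$ for $a\ne b$, in the sense of distributions. For $j\notin U$, all but one of the $X_a$ annihilate $\ell_j(s_j)$, so this term drops out. We obtain

$$\sum_{j\in U}X_a\big(W_{jb}\,\ell_j'(s_j)\big)=X_aX_b\log|\det DT|,\qquad a\ne b. \tag{8}$$

**Step 1: each $\ell_i$ with $i\in U$ is analytic somewhere in $(-R,R)$.** Choose $a\ne b$ with $W_{ia}W_{ib}\not\equiv0$, and a small box in $J\cap D_R^n$ on which this product has no zero. Integrate Eq. 8 against a nonnegative smooth bump function of the variables other than $s_i$. After integration by parts, each term with $j\ne i$ is analytic in $s_i$. This leaves

$$\alpha\ell_i''+\beta\ell_i'=\gamma$$

on an interval, with analytic coefficients and with $\alpha$ nowhere zero. Every distributional solution of such an equation is analytic.

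For $j\in U$, choose $s_j^*\in J_j\cap(-R,R)$ near which $\ell_j$ is analytic. For $j\notin U$, put $s_j^*=0$.

**Step 2: an integrable equation near every point.** Fix $i\in U$, and let $\Omega$ be a small complex polydisc about $\mathbf s^*=(s_j^*)_{j\ne i}$. Moving the other terms of Eq. 8 to the right gives

$$X_a\big(W_{ib}\,\ell_i'(s_i)\big)=E_{ab},\qquad a\ne b. \tag{9}$$

Here $E_{ab}$ is real analytic on $J_i\times(\Omega\cap\mathbb R^{n-1})$ and extends holomorphically to $D_R\times\Omega$.

Let $z$ be a point of $J_i$ or of $D_R$. We use real variables in the first case and complex variables in the second. Since $W$ is invertible, there is an index $a$ with $W_{ia}(z,\mathbf s^*)\ne0$. Since $i\in U$, there is $b\ne a$ with $W_{ib}\not\equiv0$.

The functions $s_i$ and $\mathbf w=(T_l)_{l\ne a}$ are then coordinates near $(z,\mathbf s^*)$. In these coordinates $X_a=W_{ia}\,\partial/\partial s_i$. Take a small coordinate neighborhood $B\times B'$, where $B$ is an interval or a disc about $z$. Fix $\mathbf w\in B'$ such that $\sigma=W_{ib}(\cdot,\mathbf w)$ is not identically zero. On this slice, Eq. 9 becomes

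$$(\sigma\ell_i')'=H', \tag{10}$$

where $H$ is a primitive on $B$ of the analytic function $(E_{ab}/W_{ia})(\cdot,\mathbf w)$. In the real case the restriction to a slice is legitimate, because testing in $s_i$ produces continuous functions of $\mathbf w$.

**Step 3: $\rho_i\ge R$ for $i\in U$.** Let $z\in J_i$. By Eq. 10, $\ell_i'=(H+\mathrm{const})/\sigma$ in a punctured neighborhood of $z$, with the same constant on both sides. A pole at $z$ would make $\ell_i$ unbounded. So there is no pole, and the continuous function $\ell_i$ is analytic at $z$. Hence it is analytic on $J_i$.

Now continue the germ of $\psi_i$ at zero along a path in $D_R$. By the identity theorem, every meromorphic continuation satisfies Eq. 9, with the other variables ranging over $\Omega$.

Suppose that the continuation exists up to, but possibly not including, a point $z$ of the path. Take the disc $B$ of Step 2 about $z$. At points of the path shortly before $z$, the continued germ satisfies Eq. 10. It therefore equals $(H+\mathrm{const})/\sigma$, which is meromorphic on all of $B$. So the continuation passes through $z$.

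Thus $\psi_i$ continues meromorphically along every path in $D_R$. By the monodromy theorem it is meromorphic in $D_R$. This proves the first assertion.

**Step 4: the last source.** If $R>\rho$, then $U$ has at most one element. After relabeling, $y_j$ is a strictly monotone function of $s_j$ for each $j\ge2$. Then $\partial_1T_1$ has no zero, and we may assume that it is positive.

The output $y_1$ is independent of $(s_2,\dots,s_n)$. So for almost every value $\mathbf u$ of these sources,

$$P\big(y_1\le T_1(z,\mathbf u)\big)=P(s_1\le z)\quad\text{for all }z\in J_1.$$

The distribution function of $y_1$ is strictly increasing on the interval $T_1(J)$. Hence $T_1(z,\mathbf u)$ is the same for almost all $\mathbf u$, and by continuity for all $\mathbf u$. So $T$ is trivial.

**Step 5: the converse.** Let $R<r<\rho$, and relabel so that $\rho_1,\rho_2>r$. For $i=1,2$, take a real polynomial $\sigma_i$ with $\sigma_i(0)=1$ that vanishes at the finite endpoints of $J_i$ and cancels the finitely many poles of $\psi_i$ in $\overline D_r$. Eq. 3 then defines pairs of radius $r$.

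Lemma 1 and Eq. 5 give a solution in $\mathcal C^\omega(1/R)$ with $\|DT-\mathrm{Id}\|\le1/3$ on $D_R^n$ and $\partial_2T_1(0)\ne0$. It is $R$-regular and non-trivial. The statements on $A_\omega$ follow from the two parts and Eq. 1. (Q.E.D.)

## Appendix C. Proof of Theorem 2

We need two lemmas. The first is also used in Appendix D.

**Lemma 2** *Suppose that at most one source is Gaussian. Consider a sequence of mappings $T\in\mathcal C^1(\varepsilon)$ along which $\varepsilon\to0$ and $\operatorname{dep}(T(\mathbf s))\to0$. Along a subsequence, $DT(0)$ tends to a scaled permutation matrix $L$ with $\|L^{-1}\|\le M$.*

*Proof.* Pass to a subsequence with $DT(0)\to L$, so that $\|L^{-1}\|\le M$. Then $T(\mathbf s)-T(0)\to L\mathbf s$ pointwise on $J$. By dominated convergence, $L\mathbf s$ has independent components.

The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable occurring in both is Gaussian (Kagan et al., 1973). So each non-Gaussian source occurs in exactly one output. These outputs are distinct because $L$ is invertible.

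If one source, say $s_1$, is Gaussian, the outputs are, up to order, $a_1s_1$ and $a_js_j+b_js_1$ for $j\ge2$. The conditional distribution of the latter given $s_1$ cannot depend on $s_1$, so $b_j=0$. (Q.E.D.)

Replacing $T$ by $L^{-1}(T-T(0))$ changes $\Delta$, $\operatorname{dep}$ and $M$ by bounded factors. It gives $T(0)=0$ and $DT(0)\to\mathrm{Id}$. We call such a sequence *normalized*.

**Lemma 3** *Let $\rho_i=\infty$ and $r\ge3$. If $\sigma$ and $\sigma\psi_i$ are holomorphic and bounded by one on $D_r$, then $|\sigma(z)|\le\exp(N_i(1)-N_i(r/3))$ for $|z|\le1$.*

*Proof.* Assume that $\sigma\not\equiv0$. Since $f_0$ and $f_1$ have no common zero, $\sigma=gf_0$ with $g$ holomorphic. Let $\mu$ be the Riesz measure of the subharmonic function $u=\log\max\{|f_0|,|f_1|\}$.

The function $w=\log\max\{|\sigma|,|\sigma\psi_i|\}=\log|g|+u$ is nonpositive, and its Riesz measure dominates $\mu$. For $x\ge2$, the disc of radius $x$ about $z$ contains $D_{x/2}$. Jensen's formula (Ransford, 1995), applied to $w$ about $z$ and to $u$ about zero, gives

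$$w(z)\le-\int_2^{r-1}\mu(D_{x/2})\frac{dx}x=N_i(1)-N_i\Big(\frac{r-1}2\Big).$$

The claim follows because $N_i$ is nondecreasing and $(r-1)/2\ge r/3$. (Q.E.D.)

*Proof of the first bound.* Put $R=1/\varepsilon$, and relabel so that $s_1,s_2$ have the two smallest characteristics at radius $3R$.

For $i=1,2$, the function $u$ above is continuous and symmetric under conjugation. So there is a real polynomial $q$ with $|\operatorname{Re}q-u|\le1$ on $|z|=3R$. By the maximum principle, $e^{-q-1}f_0$ and $e^{-q-1}f_1$ are bounded by one on $D_{3R}$. By the mean value property, $q(0)\le N_i(3R)+1$. Set

$$\sigma_i(z)=e^{-q(z)-1}f_0(z)\prod_a(1-z/a),$$

where $a$ runs over the finite endpoints of $J_i$. This gives a pair of radius $2R$ with

$$\sigma_i(0)\ge e^{-N_i(3R)-2},\qquad|\sigma_i|,|\tau_i|\le CR^2\ \text{ on }\overline D_{2R}.$$

After multiplying the second pair by $z^2$, we have $V\le CR^6$. Lemma 1 with $t=cR^{-5}$ and Eq. 5 yield $A_\omega(\varepsilon)\ge cR^{-5}e^{-N_1(3R)-N_2(3R)}$.

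*Proof of the second bound.* Write $N=N_{(1)}$. The growth condition excludes Gaussian sources. By Lemma 2 and a subsequence argument, it suffices to bound $\Delta(T)$ along a normalized sequence of non-trivial solutions with $R=1/\varepsilon\to\infty$.

After normalization, $\|DT\|\le M^2$ on $D_R^n$. Put $c_0=1/(20M^2)$. By the Schwarz lemma, eventually $\|DT-\mathrm{Id}\|\le1/8$ on $D^n_{c_0R}$.

We use $W$, $X_a$ and $U$ as in Appendix B. By Theorem 1, eventually $\rho_j=\infty$ for all $j\in U$. Choose $\eta\in(0,1)$ such that every $\psi_j$ with $\rho_j=\infty$ is holomorphic near $\overline D_\eta$. Define

$$\omega(r)=\max_{a\ne b}\sup_{D_r^n}|\partial_aT_b|,\qquad\delta=\omega(\eta/8).$$

Then $\delta>0$ and $\delta\to0$. We claim that

$$3\le r\le c_0R/2\ \text{ and }\ r\,\omega(r)\le\eta/4\quad\Longrightarrow\quad\delta\le Ce^{-N(r/3)}. \tag{11}$$

To prove this, consider

$$Y_b=\sum_{j\in U}W_{jb}\,\psi_j(s_j)-X_b\log\det DT.$$

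This function is meromorphic on $D^n_{c_0R}$, and it is holomorphic and bounded by $C$ on $D_\eta^n$. By Eq. 8, $X_aY_b=0$ for all $a\ne b$. By the contraction principle, $T$ is injective on $D_\eta^n$ and its image contains $D^n_{\eta/2}$. Hence $Y_b=\varphi_b\circ T_b$ near zero, where $\varphi_b$ is holomorphic and bounded by $C$ on $D_{\eta/2}$.

Let $i\in U$ and $b\ne i$. On the polydisc $\{|s_i|<r,\ |s_j|<\eta/8\text{ for }j\ne i\}$,

$$|T_b|\le\tfrac98\cdot\tfrac\eta8+r\,\omega(r)<\tfrac\eta2.$$

So the identity $Y_b=\varphi_b\circ T_b$ extends to this polydisc. There $W$ and the $\psi_j$ with $j\in U\setminus\{i\}$ are bounded. The term $X_b\log\det DT$ is bounded by Cauchy's estimates. It follows that $W_{ib}\psi_i$ is holomorphic and bounded by $C$.

Lemma 3, applied in the variable $s_i$, gives $|W_{ib}|\le Ce^{-N(r/3)}$ on $D^n_{\eta/8}$. For $i\notin U$, the off-diagonal entries $W_{ib}$ vanish. Since $DT=W^{-1}$ and $\|W-\mathrm{Id}\|\le1/7$, Eq. 11 follows.

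We now apply Eq. 11 twice. Hadamard's three circles theorem, applied on complex lines through zero, gives

$$\omega(r)\le M^2\delta^{\theta(r)},\qquad\theta(r)=\frac{\log(R/r)}{\log(8R/\eta)},\qquad\eta/8\le r<R. \tag{12}$$

First take $r=\min\{R^{1/3},\delta^{-1/4}\}$, which tends to infinity. Eventually $\theta(r)\ge1/2$, so $r\omega(r)\le M^2\delta^{1/4}\to0$ and Eq. 11 applies. If $r=\delta^{-1/4}$, it gives $N(r/3)\le4\log r+C$, which is eventually false. Hence $r=R^{1/3}$, and Eq. 11 shows that

$$\log(1/\delta)/\log^2R\to\infty.$$

Next take $r=c_0R/2$. Then $\theta(r)\ge c/\log R$, so Eq. 12 gives $\omega(r)=o(1/R)$. Eq. 11 applies again and yields $\delta\le Ce^{-N(c_0R/6)}$.

Finally, $K$ lies in a polydisc of fixed radius, for which $\theta\to1$. So $\Delta(T)\le\exp(-(1-o(1))N(c_0R/6))$, as required. (Q.E.D.)

## Appendix D. Proof of Theorem 3

Let $(\sigma,\tau)$ be a polynomial pair for $s_i$. By A2, $\tau p_i$ is integrable, so $\sigma p_i$ has a limit at each end of $J_i$. Both limits are zero. Otherwise $p_i$ would fail to be integrable at a finite end, where $\sigma$ vanishes, or $\sigma p_i$ would fail to be integrable at an infinite end.

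Hence $\tau\ne0$ and $E\tau(s_i)=0$, so $\deg\tau\ge1$. The degrees $(0,1)$ occur exactly when $J_i=\mathbb R$ and $\psi_i$ is affine. Thus $\kappa\ge1$, with equality exactly when two sources are Gaussian.

**Lemma 4** *Let $\mathbf v\ne0$ be a polynomial vector field such that $E\{\mathbf v(\mathbf s)\cdot\nabla f(\mathbf s)\}=0$ for every product $f=\prod_if_i(s_i)$ with $f_i\in C_c^\infty(\mathbb R)$. Then $\deg\mathbf v\ge\kappa$.*

*Proof.* Let $\mathcal I_i$ be the linear space consisting of zero and the first members of the polynomial pairs for $s_i$. The linear mapping $\mathcal L_i:\sigma\mapsto\tau$ is injective on $\mathcal I_i$, as shown above.

Fix $i$ and the functions $f_j$ with $j\ne i$. The hypothesis says that $(\sigma p_i)'=\tau p_i$ as distributions on $\mathbb R$, where $\tau$ is a polynomial and

$$\sigma(s_i)=\int v_i(\mathbf s)\prod_{j\ne i}f_j(s_j)p_j(s_j)\,ds_j.$$

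We check that $\sigma\in\mathcal I_i$. Suppose that $\sigma\ne0$. Then $\ell_i'=(\tau-\sigma')/\sigma$ away from the zeros of $\sigma$, and continuity of $\ell_i$ excludes poles in $J_i$. If $\sigma$ were nonzero at a finite endpoint, then near it $\sigma p_i$ would solve a regular homogeneous linear differential equation while vanishing on one side only. This is impossible.

The integrals against $\prod_{j\ne i}f_jp_j$ separate polynomials in the other variables. So they span the dual of the space of such polynomials of degree at most $\deg\mathbf v$. Hence, as a polynomial in the other variables, $v_i$ has all its coefficients in $\mathcal I_i$. Taking $f$ supported in $J$ and integrating by parts, we obtain the polynomial identity

$$\sum_i\mathcal L_iv_i=0, \tag{13}$$

where $\mathcal L_i$ acts on the variable $s_i$.

Choose a basis $\sigma_{i,1},\sigma_{i,2},\dots$ of $\mathcal I_i$ with strictly increasing degrees. Subtract from each element a combination of earlier ones until $\tau_{i,l}=\mathcal L_i\sigma_{i,l}$ differs in degree from all earlier images. This process stops, because each subtraction lowers the degree of the image and the image is never zero. Adding monomials of the missing degrees to the $\tau_{i,l}$ gives a basis $\mathcal B_i$ of all polynomials in $s_i$, with one element of each degree.

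Expand $v_i$ in the products $\sigma_{i,l}\prod_{j\ne i}b_j$ with $b_j\in\mathcal B_j$. The top-degree parts of these products are distinct monomials. So $\deg v_i$ is the largest degree of a product that occurs. Moreover, $\mathcal L_i$ sends distinct products to distinct elements of the tensor basis $\mathcal B_1\otimes\dots\otimes\mathcal B_n$.

Choose $i$ with $v_i\ne0$, and an element of the tensor basis that occurs in $\mathcal L_iv_i$. By Eq. 13 it also occurs in some $\mathcal L_jv_j$ with $j\ne i$. It therefore has the form $\tau_{i,l}\tau_{j,l'}b$. Then $\sigma_{i,l}\tau_{j,l'}b$ occurs in $v_i$, and $\tau_{i,l}\sigma_{j,l'}b$ occurs in $v_j$. By Eq. 7, $\deg\mathbf v\ge\kappa$. (Q.E.D.)

*Proof of part 1.* Suppose that the inequality fails. Then there is a sequence along which

$$\varepsilon^k+\operatorname{dep}(T(\mathbf s))=o(\Delta(T)).$$

Since $\Delta(T)\le M$ and $\kappa>1$, Lemma 2 applies, and we may take the sequence to be normalized.

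Let $P$ be the Maclaurin polynomial of $T$ of degree $k$. Its coefficients tend to those of the identity. Taylor's theorem gives $|T-P|\le C\varepsilon^k|\mathbf s|^{k+1}$ on $J\cap D^n_{1/\varepsilon}$, and $\|DT-DP\|\le C\varepsilon^k$ on $K$. By A2, the event $|\mathbf s|\ge1/\varepsilon$ has probability at most $C\varepsilon^k$. So replacing $T$ by $P$ changes both $\operatorname{dep}$ and $\Delta$ by $O(\varepsilon^k)$. Hence eventually $\Delta(P)>0$, and $\operatorname{dep}(P(\mathbf s))=o(\Delta(P))$.

Write $P=\mathbf h+\mathbf u$, where $h_i(s_i)=E\{P_i\mid s_i\}$ is a polynomial. Let $\delta$ be the largest absolute value of a coefficient of $\mathbf u$. Then $\mathbf h$ tends to the identity, $\delta\to0$, and $\Delta(P)\le C\delta$. Along a subsequence, $\mathbf u/\delta$ tends to a polynomial field $\mathbf v\ne0$ of degree at most $k$.

Let $f=\prod_if_i$ be as in Lemma 4. Since $E\{u_i\mid s_i\}=0$, Taylor expansion and A2 give

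$$Ef_i(P_i)=Ef_i(h_i)+O(\delta^2),\qquad Ef(P)=Ef(\mathbf h)+\delta\,E\{\mathbf v\cdot\nabla f(\mathbf s)\}+o(\delta).$$

The variables $h_i(s_i)$ are independent, so $Ef(\mathbf h)=\prod_iEf_i(h_i)$. Therefore

$$\delta\,|E\{\mathbf v\cdot\nabla f\}|\le C_f\operatorname{dep}(P(\mathbf s))+o(\delta)=o(\delta).$$

Thus $E\{\mathbf v\cdot\nabla f\}=0$. Lemma 4 gives $k\ge\kappa$, a contradiction.

*Proof of part 2.* The upper bound follows from part 1 with $k=\kappa-1$, or from $\Delta\le M$ if $\kappa=1$.

For the lower bound, take polynomial pairs attaining Eq. 7, say for $s_1$ and $s_2$. The field in Eq. 4 has degree $\kappa$. With $R=1/\varepsilon$ and $r=2R$, we have $V\le CR^\kappa$, so Lemma 1 allows $t=c\varepsilon^{\kappa-1}$. On $K$,

$$\partial_2\Phi_1^t=t\,\sigma_1(s_1)\tau_2'(s_2)+O(t^2).$$

Since $\deg\tau_2\ge1$, the product $\sigma_1\tau_2'$ is not identically zero on $K$. Taking $c$ small proves the lower bound.

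*Proof of part 3.* The upper bound follows from part 1, since the classes $\mathcal C^k(\varepsilon)$ decrease with $k$. For $\kappa=1$ it follows from $\Delta\le M$.

If $\kappa<\infty$, use the construction of part 2 with $R=2\,k!/\varepsilon$. By Cauchy's estimates, the resulting solutions lie in $\mathcal C^k(\varepsilon)$. So $A_k(\varepsilon)\ge c\varepsilon^{\kappa-1}$.

Finally, let $p_1,p_2$ be smooth near zero. Take nonzero smooth $\sigma_1,\sigma_2$ supported in a small neighborhood of zero, and define $\tau_i$ by Eq. 3. The flow of Eq. 4 preserves the distribution of $\mathbf s$, and $\sigma_1\tau_2'\not\equiv0$ on $K$. All derivatives of $\Phi^t-\mathrm{Id}$ up to order $k+1$ are $O(t)$. For $t=c\varepsilon^k$ with $c$ small, $\Phi^t$ is therefore a solution in $\mathcal C^k(\varepsilon)$ with cross-talk of order $\varepsilon^k$. (Q.E.D.)

## Appendix E. Proofs of Corollaries 1 and 2

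*Proof of Corollary 1.* Let $\varepsilon$ be small and $\mathcal G\in\mathcal P$. On the bounded convex set $J$, the Jacobian of $\mathcal G\circ\mathcal F$ is within $O(\varepsilon)$ of its value at zero, so this mapping is a diffeomorphism. By the chain rule, it belongs to $\mathcal C^k(\varepsilon)$ with a larger constant.

For large $M'$, the set $\mathcal P$ contains the Taylor polynomial $\mathcal G_0$ of $\mathcal F^{-1}$ of degree $k$ at zero. We have $\mathcal G_0\circ\mathcal F=\mathrm{Id}+O(\varepsilon^k)$ on $J$, so $\operatorname{dep}(\mathcal G_0(\mathbf x))\le C\varepsilon^k$.

The functions $\prod_if_i(\mathcal G_i(\mathbf x))$, with $\mathcal G\in\mathcal P$ and $f_i$ as in the definition of $\operatorname{dep}$, are uniformly bounded. On $\mathcal F(J)$ their metric entropy at uniform accuracy $h$ is $O(1/h)$. By Dudley's entropy bound (van der Vaart and Wellner, 1996), the largest difference over $\mathcal P$ between the empirical and true values of $\operatorname{dep}$ has expectation $O(m^{-1/2})$. Hence $E\operatorname{dep}(\hat{\mathcal G}(\mathbf x))\le C(\varepsilon^k+m^{-1/2})$, and part 1 of Theorem 3 applies. (Q.E.D.)

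*Proof of Corollary 2.* Let $\mathcal H=\mathcal F^{-1}$. By Eq. 2 and Theorem 1, $\mathcal G_i=h_i\circ\mathcal H_{\pi(i)}$ for a permutation $\pi$ and functions $h_i$ with nowhere vanishing derivatives.

We remove the permutation as in Shimizu et al. (2006) and Reizinger et al. (2023). Since $\partial_i\mathcal G_i\ne0$, we have $\partial_i\mathcal H_{\pi(i)}\ne0$. So either $\pi(i)=i$, or $i\to\pi(i)$ is an edge in the graph of $\mathcal H$. Acyclicity forces $\pi$ to be the identity. Then $D\mathcal G$ and $D\mathcal H$ have the same zero entries. (Q.E.D.)
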